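# THE EXACT PRICE OF SEARCHING A CURVED VALLEY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to constant factors, how many function values are needed to minimize a curved valley $q(t,s)=b(t)+\Psi(s-p(t))$ whose floor $b$, response $p$, and unimodal cross-section $\Psi$ are unknown. The query bound in *Learning to Search Beyond Lines* pays for learning the response uniformly, and it grows as the sixth root of the valley's stiffness. We show that this cost is avoidable. Six evaluations give the slope of the floor without locating it, and a sorting procedure locates many conditional minimizers faster than separate searches can. The resulting algorithms are optimal for every accuracy, stiffness, and smoothness bound. Let $n$ be the cost of searching a known path and $\Lambda$ the number of bits of uncertainty in the response. For $\log n\le\Lambda\le n$, and apart from an additive logarithm, the deterministic complexity is $\Theta(n(\Lambda/\log n)^{1/2})$ and the randomized complexity is $\Theta(n(\Lambda/\log n)^{1/4})$. Polynomial stiffness therefore costs only a constant factor. The lower bounds hold for all adaptive algorithms with exact real values.

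## 1 INTRODUCTION

A derivative-free method in a narrow curved valley has two tasks: to find where the floor lies, and to find where the floor is lowest. Anonymous (2026, Theorem 5) charge for both. They study $q(t,s)=b(t)+\Psi(s-p(t))$ on an $\ell\times W$ rectangle, with $|b''|\le M$, $|p'''|\le R$, $|\Psi''|\le K$, and strictly unimodal conditional profiles. Their method reaches accuracy $\epsilon$ with

$$O\Big[\ell\sqrt{M/\epsilon}+\big(1+\ell(KR^2/\epsilon)^{1/6}\big)\big(1+\log_+(W\sqrt{K/\epsilon})\big)\Big]\tag{1}$$

evaluations. The second term buys a uniform approximation of $p$, and it dominates when the stiffness $K$ is large. We ask how much of this term any method must pay.

**Search without a fitted path.** All conditional profiles are translates of one function. This gives the identity $q_t+p'q_s=b'$, so the two valley walls determine the slope of the floor. It also lets us rank conditional minimizers against one another without finding them. Our search uses slopes to choose a few candidates, and then uses ranks to reach the floor at all candidates together.

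**The cost that remains.** Errors accumulate when slopes are integrated, so distant parts of the floor must also be compared directly. For a sufficiently irregular cross-section, such a comparison requires two evaluations with nearly the same residual $s-p(t)$. We bound the rate at which any algorithm can produce these coincidences. The bound matches the rate of our sorting procedure.

**Contributions.** Our main result, Theorem 3, replaces (1) by the minimax query complexity of the same class. It consists of:

- *A smaller upper bound under the same assumptions.* The power of $K$ disappears, and a bound on any one derivative of $p$ suffices (Sections 3–5).
- *Matching lower bounds.* They are uniform in $\ell,W,M,R,K,\epsilon$, and they separate deterministic from randomized search polynomially (Section 5).
- *A guarantee for arbitrary responses.* When $W\sqrt{K/\epsilon}$ is polynomial in the cost of searching a known path, that cost is attainable even for discontinuous $p$ (Corollary 4).

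## 2 RELATED WORK

**Elimination and scalar search.** Conditional elimination underlies variable projection (Golub & Pereyra, 1973). Bound (1) is the closest result to ours, and we know of no later improvement or matching lower bound. The classical alternative runs golden-section search (Kiefer, 1953) at every point of a grid in $t$. It can beat (1) for very stiff valleys, so Table 1 compares with both. We use standard bump-function lower bounds and standard deterministic and stratified quadrature (Haber, 1966; Novak, 1988).

**Translated profiles.** Curves that share a shape up to shifts are studied statistically by Lawton et al. (1972) and Bigot & Gadat (2010). The identity $q_t+p'q_s=b'$ is the optical-flow constraint of Horn & Schunck (1981) with an added brightness change. Settling many monotone tests by sorting and binary search is familiar from parametric search (Megiddo, 1983).

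**Lower bounds with exact values.** Recent exact-value lower bounds address the dependence on dimension (Wu et al., 2026; Xia & Yuan, 2026). In one dimension, Chewi et al. (2022) separate deterministic from randomized search for stationary points by hiding changes of value between derivative queries. Our deterministic argument ends with a similar step. Belovs (2018) uses multiscale random monotone functions against adaptive testers. Our randomized argument ends with the "joker" device of Chakrabarti & Regev (2012). The main new ingredient is Lemma A.5, which limits how quickly translates of a random profile can be aligned.

## 3 CONDITIONAL SEARCH WITH A SHARED PROFILE

**Valleys and queries.** Fix an integer $r\ge1$, bounds $M,R\ge0$ and $K>0$, and a margin $\rho>0$. A *valley* on $I\times J=[0,\ell]\times[0,W]$ is a function

$$q(t,s)=b(t)+\Psi(s-p(t)),\qquad |b''|\le M,\quad |p^{(r)}|\le R,\quad |\Psi''|\le K,\tag{2}$$

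with $\Psi(0)=\Psi'(0)=0$, such that each profile $q(t,\cdot)$ is strictly unimodal with minimizer $p(t)\in[\rho,W-\rho]$. We call $t$ the *baseline*. The class in (1) is the case $r=3$, with $\Psi=\kappa\psi$ in the notation of that paper.

An algorithm knows the bounds and receives exact values of $q$. It must return an evaluated point with value at most $\min q+\epsilon$. Let $Q^{\rm det}$ be the least worst-case budget of a deterministic algorithm. Let $Q^{\rm ran}$ be the least worst-case budget of a randomized algorithm that succeeds with probability at least $2/3$ on every valley. Algorithms are measurable, logarithms have base two, and implied constants depend only on $r$. Put

$$\delta=\sqrt{\epsilon/K},\qquad n=1+\ell\sqrt{M/\epsilon},\qquad \Lambda_0=\log\Big(2+\frac W\delta\Big),\qquad \Lambda=\log\Big(2+\frac{\min\{W,R\ell^r\}}{\delta}\Big).\tag{3}$$

An *anchor* at $t$ is an evaluated point $(t,s)$ with $|s-p(t)|\le\delta/2$. Its value lies in $[b(t),b(t)+\epsilon/8]$. Golden-section search finds one anchor with $O(\Lambda_0)$ evaluations.

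**Slopes from the walls.** The derivative $q_s$ has opposite signs on the two walls. A convex combination of the walls that cancels $q_s$ also cancels the term $p'q_s$.

**Proposition 1** (Slope probe). *For every $t\in I$ and $\zeta>0$, six evaluations determine $b'(t)$ to within $\zeta$.*

**Anchors in batches.** Among brackets of equal width, the difference between the two endpoint values is a monotone function of the minimizer's position in its bracket. Sorting these differences lets one test serve many baselines.

**Proposition 2** (Shared acquisition). *Suppose that intervals of a common length $w$ in $J$ are known to contain $p(t_1),\dots,p(t_g)$. Then anchors at all $g$ baselines can be found deterministically with*

$$O\Big(g+\frac{g\log_+(w/\delta)}{\log(1+g)}\Big)$$

*evaluations. No regularity of $p$ is needed.*

## 4 INSTANCES: PROBING, SELECTING, AND ANCHORING

Algorithm 1 has a *deterministic instance*, with $\theta=1/2$, and a *randomized instance*, with $\theta=1/4$. Define

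$$H_\theta=\log\big(2+n\Lambda^{\theta-1}\big),\qquad L_\theta=1+\Lambda/H_\theta .\tag{4}$$

Up to a constant, $L_\theta$ is the amortized price of an anchor. Each block of the algorithm spends about this much on slopes and then buys one anchor.

---

**Algorithm 1** Valley search with shared acquisition.

**Require:** The bounds in (2), an accuracy $\epsilon$, and $\theta\in\{1/2,1/4\}$.

1. [partition] Set $k=\lceil L_\theta\rceil$ and $g=\lceil3nk^{\theta-1}\rceil$. Divide $I$ into $g$ blocks of $k$ cells, each cell of width $h=\ell/(gk)$.
2. [slopes] In each cell, estimate $b'$ at one point to accuracy $\epsilon n^2h/(k\ell^2)$. Use the midpoint if $\theta=1/2$, and an independent uniform point if $\theta=1/4$.
3. [selection] In each block, estimate $b$ at the cell endpoints, relative to the left end of the block, by summing $h$ times the estimated slopes. Select the endpoint with the lowest estimate.
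4. [brackets] Find $r$ equally spaced anchors by golden-section search. Interpolate them to bracket $p$ at the selected baselines (Lemma A.1).
5. [anchors] Apply Proposition 2 to the $g$ selected baselines.
6. **Return** the best anchor.

---

## 5 GUARANTEES AND THEIR SCOPE

All proofs are in Appendix A.

**Theorem 3** (Minimax cost of valley search). *For every $\epsilon>0$, Algorithm 1 uses $O(\Lambda_0+nL_\theta^{\theta})$ evaluations. Its deterministic instance always returns a value within $\epsilon$ of $\min q$, and its randomized instance does so with probability at least $3/4$. If $\rho\le W/4$, both instances are optimal:*

$$Q^{\rm det}=\Theta\Bigg(\Lambda_0+n\bigg(1+\frac{\Lambda}{\log(2+n\Lambda^{-1/2})}\bigg)^{1/2}\Bigg),\tag{5}$$

$$Q^{\rm ran}=\Theta\Bigg(\Lambda_0+n\bigg(1+\frac{\Lambda}{\log(2+n\Lambda^{-3/4})}\bigg)^{1/4}\Bigg).\tag{6}$$

*The lower bounds hold even when $b$, $p$, and $\Psi$ are infinitely differentiable.*

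The lower bounds need some restriction on the margin, since $\rho=W/2$ reveals the response.

**Comparison with earlier bounds.** If $K$ is fixed, $M>0$, and $\epsilon\to0$, then (1) already has the optimal order $n$. The improvement concerns its acquisition term. Whenever $\Lambda=O(\log(1+n))$, the complexity is $\Theta(n+\Lambda_0)$, the cost of one search along the valley plus one search across it. For larger $\Lambda$ this additive law can fail, and randomization can help.

Table 1: Orders of the query bounds for $r=3$, $\ell=W=M=R=1$, and $\rho=1/4$. Here $a\ge0$ is fixed. The last two columns are tight.

| Stiffness $K$ | Bound (1) | Golden section on a grid | $Q^{\rm det}$ | $Q^{\rm ran}$ |
|---|---|---|---|---|
| $n^a$ | $n+n^{(a+2)/6}\log n$ | $n\log n$ | $n$ | $n$ |
| $2^n$ | $2^{\Theta(n)}$ | $n^2$ | $n^{3/2}/(\log n)^{1/2}$ | $n^{5/4}/(\log n)^{1/4}$ |
| $2^{n^{4/3}}$ | $2^{\Theta(n^{4/3})}$ | $n^{7/3}$ | $n^{5/3}/(\log n)^{1/2}$ | $n^{4/3}$ |

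**Arbitrary responses.** The first row of Table 1 needs neither slope probes nor a smooth response.

**Corollary 4** (No response regularity). *Drop all regularity assumptions on $p$, including continuity. A deterministic algorithm still reaches accuracy $\epsilon$ with $O(n+n\Lambda_0/\log(1+n))$ evaluations. This is the optimal order $n$ whenever $W/\delta$ is bounded by a fixed power of $1+n$.*

## 6 LIMITATIONS AND CONCLUSION

Theorem 3 gives the worst-case price of an unknown response for the valley class (2). Like (1), it assumes exact arithmetic, supplied coordinates, one transverse variable, and a cross-section that does not change along the valley. The slope probe uses very small finite differences, and we make no claim about noise or floating-point performance. The hard cross-sections are nonconvex, so convex or known cross-sections may admit smaller bounds. Several coupled transverse variables are not treated.

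## A PROOFS OF THE GUARANTEES

Sections A.1–A.3 prove the upper bounds, and Sections A.4–A.7 prove the lower bounds.

### A.1 Coarse brackets and slope probes

**Lemma A.1** (Coarse response). *There is a constant $C_r$ such that $|p'|\le V:=C_rW/\ell+R\ell^{r-1}$. After $O(\Lambda_0)$ evaluations, every $p(t)$ can be enclosed in a known subinterval of $J$, of a common length $w$ with $\log_+(w/\delta)=O(\Lambda)$.*

*Proof.* Let $p_*$ be the polynomial of degree less than $r$ that interpolates $p$ at $i\ell/r$, $1\le i\le r$. By Rolle's theorem, each derivative of $p-p_*$ of order less than $r$ has a zero in $I$. Repeated integration gives $|p-p_*|\le R\ell^r$ and $|p'-p_*'|\le R\ell^{r-1}$. The Lagrange formula gives $|p_*'|\le C_rW/\ell$, which proves the first claim.

Replacing the $r$ exact values by anchors changes the interpolant by at most $C_r\delta$, after enlarging $C_r$. We can therefore take $w=\min\{W,2R\ell^r+2C_r\delta\}$, translating an interval into $J$ when necessary. □

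*Proof of Proposition 1.* For $0<\eta\le\rho$, four evaluations give

$$\sigma_0=\frac{q(t,\eta)-q(t,0)}{\eta}<0,\qquad \sigma_1=\frac{q(t,W)-q(t,W-\eta)}{\eta}>0.$$

Choose $\alpha\in(0,1)$ with $\alpha\sigma_0+(1-\alpha)\sigma_1=0$. On the range of $p$, put $\Phi(x)=\alpha\Psi(-x)+(1-\alpha)\Psi(W-x)$. Each $\sigma_i$ is within $K\eta/2$ of the corresponding endpoint derivative. Hence $|\Phi'(p(t))|\le K\eta/2$, and $|\Phi''|\le K$.

Take $\tau\ne0$ with $t+\tau\in I$. Two more evaluations give the difference quotient, between $t$ and $t+\tau$, of

$$\alpha q(\cdot,0)+(1-\alpha)q(\cdot,W)=b+\Phi\circ p.$$

By Taylor's theorem, this quotient differs from $b'(t)$ by at most $\frac12(M|\tau|+K\eta V+KV^2|\tau|)$. Choose $\eta$ and $\tau$ so that this is at most $\zeta$. □

### A.2 Shared acquisition of anchors

*Proof of Proposition 2.* Write the brackets as $[l_i,l_i+w]$, and put $x_i=p(t_i)-l_i\in[0,w]$. On feasible residuals, $\Psi$ is strictly decreasing to the left of zero and strictly increasing to the right. Therefore

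$$q(t_i,l_i)-q(t_i,l_i+w)=\Psi(-x_i)-\Psi(w-x_i)$$

is a strictly increasing function of $x_i$. Thus $2g$ evaluations sort the unknown numbers $x_i$.

Let $m=4\lceil\sqrt g\rceil$ and $z_j=jw/m$. For $1\le j\le m$, say that $i$ *passes test $j$* if $q(t_i,l_i+z_{j-1})>q(t_i,l_i+z_j)$. The test fails when $x_i\le z_{j-1}$ and passes when $x_i\ge z_j$. Between these values, $\Psi(z_{j-1}-x_i)-\Psi(z_j-x_i)$ increases with $x_i$. The outcome is therefore monotone along the sorted list, and binary search determines it for every $i$ with $2\lceil\log(1+g)\rceil$ evaluations. All $m$ tests together cost $O(\sqrt g\log(1+g))=O(g)$.

Let $j$ be the last test that $i$ passes, with $j=0$ if there is none. Then $x_i\in[z_{j-1},z_{j+1}]\cap[0,w]$. So one round of $O(g)$ evaluations yields brackets in $J$ of common length $2w/m\le w/\sqrt{1+g}$. Repeat until the length is at most $\delta$, and evaluate the midpoints. □

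### A.3 Upper bounds

Let $t^*$ minimize $b$, so that $\min q=b(t^*)$. Either $t^*$ is an endpoint of $I$, or $b'(t^*)=0$. In a uniform grid of spacing $h$, a cell containing $t^*$ therefore has an endpoint $t$ with

$$b(t)\le b(t^*)+Mh^2/2.\tag{A.1}$$

*Proof of the upper bounds in Theorem 3.* Put $\bar M=\epsilon n^2/\ell^2\ge M$, and fix a block containing $t^*$. On each cell, replacing the integral of $b'$ by $h$ times its value at the probe point causes an error of at most $\bar Mh^2$. All partial sums of these errors in the block are then at most $k\bar Mh^2$ in absolute value.

For uniform probe points, the errors are independent and centered. Kolmogorov's maximal inequality improves the bound to $2\sqrt k\,\bar Mh^2$ with probability at least $3/4$.

Probe inaccuracies add at most $\bar Mh^2$ in total. In either instance, every estimate in this block is thus within $3k^{2\theta}\bar Mh^2$ of its true value. By (A.1) and $gk\ge3nk^\theta$, the anchor of this block exceeds $\min q$ by at most

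$$7k^{2\theta}\bar Mh^2+\frac\epsilon8=\frac{7\epsilon n^2k^{2\theta}}{(gk)^2}+\frac\epsilon8\le\frac{7\epsilon}9+\frac\epsilon8<\epsilon .$$

For the cost, $\Lambda,H_\theta\ge1$ give $k\le3\Lambda$. Hence $g\ge\max\{1,n\Lambda^{\theta-1}\}$ and $\log(1+g)\ge H_\theta/2$. By Lemma A.1 and Proposition 2, steps 4 and 5 cost $O(\Lambda_0+gL_\theta)$. Step 2 costs $6gk$. Finally, $gL_\theta\le gk\le3nk^\theta+k=O(nL_\theta^\theta+\Lambda_0)$. □

*Proof of Corollary 4.* Apply Proposition 2 with $w=W$ to a uniform grid of $\lceil n\rceil+1$ baselines. By (A.1), the best anchor has error at most $\epsilon/2+\epsilon/8$. The lower bound $\Omega(n)$ follows from the first construction in Lemma A.2. □

### A.4 Two elementary lower bounds

Fix a $C^\infty$ function $\phi$ that is zero on $(-\infty,0]$, one on $[1,\infty)$, and strictly increasing between. Let $c_\phi\ge1$ bound its derivatives up to order $\max\{2,r\}$.

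**Lemma A.2** (Search along and across the valley). *If $\rho\le W/4$, then $Q^{\rm ran}=\Omega(n+\Lambda_0)$.*

*Proof.* At least one query is needed, so we may assume that $n$, respectively $\Lambda_0$, is large. By averaging over the random seed, it suffices to bound the number of members of a finite family on which a deterministic algorithm with $Q$ queries succeeds.

First take $p\equiv W/2$ and $\Psi(e)=Ke^2/2$. Divide $I$ into $\Theta(n)$ cells, each wide enough for a smooth dip of depth $2\epsilon$ with second derivative bounded by $M$. Let $b$ have such a dip in one cell and vanish elsewhere. Success requires a query inside that cell. Until then the run agrees with the run for $b=0$, so at most $Q$ members are solved.

Next put $\Delta=\sqrt{5c_\phi}\,\delta$, and choose $\Theta(W/\delta)$ centers $s_i\in[W/4,3W/4]$ spaced $2\Delta$ apart. The function

$$q_i(t,s)=\epsilon\Big(3-\frac sW\Big)\phi\Big(\frac{s_i-s}{\Delta}\Big)+\epsilon\Big(2+\frac sW\Big)\phi\Big(\frac{s-s_i}{\Delta}\Big)$$

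is a valley with $b=0$ and $p\equiv s_i$. Success requires a query with $|s-s_i|<\Delta$. Every earlier answer is one of two values that do not depend on $i$. The first such query is therefore a node of a fixed binary tree with fewer than $2^Q$ nodes, and each node serves at most one $i$. □

### A.5 An alignment game

Let $g\ge100$ be an integer, and let $k\ge16$ and $P$ be powers of four. Put

$$\lambda=\log P,\qquad N=2gk,\qquad T=\lfloor10^{-6}gk\rfloor,\qquad X_0=200(T+1).$$

Assume, for a sufficiently small constant $c=c(r)>0$, that

$$k\log(2+g+\lambda/k)\le c\lambda.\tag{A.2}$$

In particular, $N\le P^{2c}$ and $\lambda\ge1/c$. Section A.7 chooses these parameters.

**Hidden data.** There are *nodes* $0,\dots,N$, and *cell* $j$ joins nodes $j-1$ and $j$. Node $j$ has a *height* $\beta_j\in[-1,0]$ and a *shift* $y_j$. The shifts are independent and uniform on $\{0,\dots,P-1\}$.

For $a>0$ and a standard normal variable $\mathsf Z$, the variable $a^2/\mathsf Z^2$ has the Lévy density

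$$f_a(v)=a(2\pi v^3)^{-1/2}e^{-a^2/(2v)},\qquad v>0.$$

These densities satisfy $f_a*f_{a'}=f_{a+a'}$ for all $a,a'>0$ (Feller, 1971). Let $S^+$ and $S^-$ be random walks indexed by $\{0,\dots,P\}$, started at zero, with step density $f_1$. They are independent of each other and of the shifts.

**Moves.** A deterministic strategy is told $S^+(P)$ and $S^-(P)$. It then makes at most $T$ moves, of two types.

- *Opening cell $j$* returns $y_j-y_{j-1}$ and $\beta_j-\beta_{j-1}$.
- *Reading node $j$ at an integer $s$* returns $w$, $\beta_j+S^+(x)$, and $\beta_j-S^-(x)$, where $s-y_j=wP+x$ with $0\le x<P$. The number $x$ is the *site* of the read. It is not returned.

We also count $0$ and $P$ as sites. Consecutive distinct sites bound a *gap*. A gap has a length $a$ and two *rises* $v^\pm$, the increments of $S^\pm$ across it.

At the end of the game, the opened cells divide the nodes into connected *clusters*. A cluster is *exposed* if one of its sites lies within $\sqrt P$ of $0$, of $P$, or of a site of another cluster. Clusters and exposure depend only on $y$ and the transcript. Define

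$$X=\sum_{\text{final gaps}}\Big(\frac{a^2}{v^+}+\frac{a^2}{v^-}\Big).$$

Fix $y$ and $\beta$, and suppose that a read splits a gap into parts of lengths $a$ and $a'$. By independence of increments, the two new walk values are conditionally independent given the past. For a walk with rise $v$ on the old gap, the rise $x'$ on the left part has the *bridge density*

$$f_a(x')f_{a'}(v-x')/f_{a+a'}(v),\qquad 0<x'<v.\tag{A.3}$$

**Lemma A.3** (Gap statistics). *For all $y$ and $\beta$, $\Pr[X>X_0]\le0.01$.*

*Proof.* The initial gap contributes one in expectation for each sign. Differentiate $f_{\tau a}*f_{\tau a'}=f_{\tau(a+a')}$ at $\tau=1$, using $\partial_\tau f_{\tau a}(v)|_{\tau=1}=(1-a^2/v)f_a(v)$. Under (A.3), this gives

$$\mathbb E\Big[\frac{a^2}{x'}+\frac{a'^2}{v-x'}\Big]=\frac{(a+a')^2}{v}+1,$$

a form of the chi-square decomposition of Tweedie (1957). Each split therefore adds two in conditional expectation, and $\mathbb EX\le2(T+1)$. Apply Markov's inequality. □

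**Lemma A.4** (Unexposed heights are masked). *Fix $y$ and two height vectors $\beta,\beta'$. Let $\mathcal A$ be a measurable set of transcripts on which $\beta'-\beta$ is constant on every cluster and zero on every exposed cluster. Then*

$$\Pr\nolimits_{\beta'}[\mathcal A]\ge0.99\,\Pr\nolimits_\beta[\mathcal A,\ X\le X_0].$$

*Proof.* The *record* of a run consists of $S^\pm(P)$ and the real answers at first visits to new sites. Given $y$ and the heights, the record determines the transcript. The densities (A.3) telescope, so on records of each length the density is $\prod f_a(v^+)f_a(v^-)$, with the product over final gaps.

Take a record that, under $\beta$, gives a transcript in $\mathcal A$ with $X\le X_0$. Under $\beta'$, the same answers require the walk values at a site of node $j$ to change by $\mp(\beta_j'-\beta_j)$. These requirements are consistent. The change is constant within a cluster, and a cluster that shares a site with another cluster or reads site $0$ is exposed. The answers to openings are unchanged as well. So the same record gives the same transcript under $\beta'$.

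A rise changes by at most two, and only on a gap with $a>\sqrt P$. On such a gap, $v\ge a^2/X_0\ge P/X_0\ge4$. For $|v'-v|\le2$ we have $v'\ge v/2$, and hence

$$\Big|\frac{d}{dv'}\ln f_a(v')\Big|\le\frac3v+\frac{2a^2}{v^2}\le\frac{5X_0^2}{P}.$$

There are at most $2(T+1)$ factors. The natural logarithm of the density therefore changes by at most $20(T+1)X_0^2/P$, which is at most $0.01$ by (A.2). Integrate over the records. □

### A.6 The cost of exposing clusters

**Lemma A.5** (Few clusters are exposed). *For every $\beta$ and every strategy, the probability over $y$ and $S^\pm$ that $X\le X_0$ and more than $3T/k$ clusters are exposed is at most $0.01$.*

*Proof.* We show that a quickly exposed cluster has a short description of half the bits of its shift, and that such a description is unlikely to exist.

*Step 1: a resolution for each interval of nodes.* Let $C$ be a set of consecutive nodes. A site is *inner* if it is read through $C$. It is *outer* if it is read through another node or equals $0$ or $P$. A *cross gap* has ends of different kinds. A read is *mixed* for $C$ in two cases.

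1. It repeats a site of the other kind. Put $d=\kappa=0$.
2. It splits a gap of length $A$ and rises $v^\pm$, and at least one new gap is a cross gap. Let $d$ be the length of the shortest new cross gap, and put $\kappa=\min\{d/4,\ v^+/A,\ v^-/A\}$.

Start with resolution $u=P$. At each mixed move, halve $u$ until $u\le\kappa$ or $u=\sqrt P$. This update does not use the answer to the move. When $u$ reaches $\sqrt P$, we say that $C$ *stops*, and later moves are not counted as mixed for $C$. Until then,

$$\text{every inner site is at distance at least }4u\text{ from every outer site.}\tag{A.4}$$

Hence every exposed cluster stops.

A move that is mixed for a cluster either is a read through that cluster, or repeats or is adjacent to one of its earlier sites. By (A.4), that earlier site belongs to no other cluster before the move. Each move is therefore mixed for at most three clusters.

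Let $E_C$ be the event that $X\le X_0$, that $C$ is a cluster, and that $C$ stops within $k$ mixed moves. It suffices to prove $\sum_C\Pr[E_C]\le0.01$.

*Step 2: coding the shift.* Fix $C$ and put $Y=\min_{j\in C}y_j$. Fix also the *frame*, which consists of $y_j$ for $j\notin C$ and $y_j-Y$ for $j\in C$. There are at most $(N+1)P^N$ frames. Given the frame and the moves, each outer site is known, and each inner site is a known number minus $Y$, modulo $P$.

A *dyadic interval* of length $u$ is a set $\{mu,\dots,(m+1)u-1\}$. Let $F$ be the one containing $Y$ at the current resolution. A *drop* is a move that changes $(u,F)$ to some $(u',F')$ with $u'<u$. At a drop, $\kappa<2u'$.

At a drop, let $Z\subseteq\mathbb Z_P$ be the set of values of $Y$ for which the same moves would put the current site on an earlier site of the other kind, modulo $P$. The frame and the moves determine $Z$. It is a rotated or reflected copy of a set of sites, and it has a point within cyclic distance $d$ of $Y$.

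Let $Z'$ consist of $Z\cap F$ and the two endpoints of $F$. Then $Z'$ has a point within distance $d$ of $Y$. List the dyadic intervals of length $u'$ that meet $Z'$, and let $m$ be their number. We describe the drop by four positive integers:

- the number of moves since the previous drop, or since the start;
- the exponent $\log(u/u')$;
- the index, at most $m$, of a listed interval nearest to $F'$, with ties broken to the left;
- the signed offset from that interval to $F'$ in units of $u'$, encoded as a positive integer at most $2d/u'+3$.

The *code* of a run is the sequence of these integers up to the stop. By induction, the frame, the code, and the answers before move $i$ determine $u$ and $F$ after move $i$.

*Step 3: few codes occur on $E_C$.* The first entries sum to at most $T$, and the second entries to at most $\lambda$.

For the third entries, let $\mathcal N(u)\le T+1$ count the dyadic intervals of length $u$ that contain a final site, modulo $P$. The set $Z\cap F$ meets at least $m-2$ dyadic intervals of length $u'$. The corresponding sites therefore meet at least $(m-2)/2$ such intervals, while they lie in at most two dyadic intervals of length $u$. Thus

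$$m\le2\big(\mathcal N(u')-\mathcal N(u)\big)+6.$$

By telescoping, the third entries sum to at most $8T+2$.

For the fourth entries, $\kappa<2u'$ means that either $d/u'<8$, or the split gap has $v<2u'A$ for one sign. In the second case, consider the final gaps inside the split gap. Those whose ratio of rise to length is at least $4u'$, for this sign, have total length less than $A/2$. Hence

$$d\le A\le2\sum_{\pm}\ \sum_{\text{final gaps}}a\,\mathbf 1\{v^\pm/a<4u'\}.$$

The values $u'$ at different drops are distinct powers of two. The reciprocals of those exceeding $v/(4a)$ sum to at most $8a/v$. It follows that $\sum_{\rm drops}d/u'\le8T+16X$.

On $E_C$, the code is therefore a sequence of at most $4k$ positive integers with sum at most $B=\lambda+6500(T+1)$. There are at most $\binom{B+4k}{4k}$ such sequences.

*Step 4: each code is unlikely.* Fix a frame and a code. The code specifies the stopping move $i^*$. For $i\le i^*$, a *history* consists of $S^\pm(P)$ and the first $i-1$ answers. Call a value $Y$ *compatible* with this history if the history can occur under $Y$, and if the first $i$ moves then satisfy three conditions:

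- they open no cell between $C$ and its complement;
- they contain at most $k$ mixed moves;
- they produce exactly the drops and entries that the code prescribes up to move $i$.

By Step 2, all compatible values lie in one dyadic interval, whose length $u$ is the resolution after move $i$. At $i=i^*$ there are at most $\sqrt P$ of them.

Let $i<i^*$, and let $Y_0$ be the least compatible value. By (A.4), replacing $Y_0$ with another compatible $Y$ translates the inner sites without passing an outer site. The order of the sites, the quotient $w$, and whether move $i$ is mixed are unchanged. The existing rises are determined by the history and $\beta$. If move $i$ is not mixed, its answer thus has the same law for all compatible $Y$.

Suppose that move $i$ is mixed, with new gap lengths $a,a'$ under $Y$. Define $\underline a,\underline a'$ by taking the lengths under $Y_0$ and subtracting $u$ from each one that belongs to a cross gap. By (A.4),

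$$\underline a\le a\le2\underline a,\qquad \underline a'\le a'\le2\underline a',\qquad 0\le A-\underline A\le4u,$$

where $A=a+a'$ and $\underline A=\underline a+\underline a'$. The formula for $f_a$ gives $f_a\le2f_{\underline a}$ and $f_{a'}\le2f_{\underline a'}$. Since $u\le v/A$ for each rise $v$ of the split gap, it also gives

$$f_{\underline A}(v)/f_A(v)\le\exp(4uA/v)\le e^4 .$$

So (A.3) is at most $4e^4$ times the bridge density with lengths $\underline a,\underline a'$. With both signs, the law of the answer is at most $c_0=16e^8$ times a probability law that does not depend on $Y$.

Compose these reference laws, starting from the law of $S^\pm(P)$ and choosing arbitrarily when no value is compatible. This gives a probability measure $\Pi$ on histories of $i^*-1$ answers, independent of $Y$. A value compatible at $i^*$ is compatible at all earlier moves, of which at most $k$ are mixed. Therefore

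$$\sum_Y\Pr[E_C\text{ with this code}\mid\text{frame},Y]\le c_0^k\sum_Y\Pi[Y\text{ is compatible}]\le c_0^k\sqrt P .$$

*Step 5: summation.* Each shift vector has probability $P^{-N-1}$. Summing over codes, frames, and intervals $C$ gives

$$\sum_C\Pr[E_C]\le(N+1)^3\,P^{-1/2}\,c_0^k\Big(e+\frac{eB}{4k}\Big)^{4k}\le P^{-1/2}\,2^{O(k\log(2+g+\lambda/k))}.$$

By (A.2), this is at most $P^{-1/4}\le0.01$ when $c$ is small enough. □

### A.7 Proof of the lower bounds in Theorem 3

Take $\theta=1/2$ for deterministic algorithms and $\theta=1/4$ for randomized algorithms. By Lemma A.2, it remains to prove the bound $\Omega(nL_\theta^\theta)$.

**Parameters.** Put $z=n\Lambda^{\theta-1}$ and $H=H_\theta=\log(2+z)$. Choose $\gamma\in(0,1)$ with $\gamma\log(16/\gamma)\le c/5$, and then a large constant $C_0$. If $L_\theta\le C_0$, then $nL_\theta^\theta=O(n)$. If $z\le C_0$, then $nL_\theta^\theta\le2z\Lambda=O(\Lambda_0)$. Lemma A.2 covers both cases.

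So assume $L_\theta,z>C_0$, which makes $\Lambda/H$, $\Lambda$, and $n$ large. Let $P$ and $k$ be the largest powers of four satisfying

$$\delta P^4\le\min\{W,R\ell^r\},\qquad k\le\gamma\Lambda/H,$$

and put $g=\lfloor nk^{\theta-1}/(8\sqrt{c_\phi})\rfloor$. Then $1\le\Lambda/k\le4H/\gamma$, so $z\le nk^{\theta-1}\le4zH/\gamma$. For $C_0$ large, we have $k\ge16$, $g\ge100$, and $\Lambda/5\le\lambda\le\Lambda$. Moreover,

$$k\log(2+g+\lambda/k)\le k\log\frac{4H(2+z)}{\gamma}\le kH\log\frac{16}\gamma\le c\lambda.$$

Thus (A.2) holds, and $gk=\Omega(nk^\theta)=\Omega(nL_\theta^\theta)$. It suffices to show that every algorithm with $Q\le T/3$ queries fails.

**Valleys from the game.** Divide the $N$ cells into $g$ blocks of $2k$ cells, and give each block a string $\xi\in\{0,1\}^k$. The height is zero at the left end of the block. It falls by $\xi_i/k$ across the $i$th cell for $i\le k$, and the second half of the block mirrors the first. The lowest height is $-|\xi|/k$, where the *weight* $|\xi|$ is the number of ones. Opening a cell reveals one bit.

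For integers $w$ and $0\le x<P$, define

$$G(wP+x)=\begin{cases}wS^+(P)+S^+(x),&w\ge0,\\ |w|S^-(P)-S^-(x),&w<0.\end{cases}$$

Then $G(0)=0$, and $G$ increases strictly away from zero on both sides. For any sequence $(e_j)$, let $\tilde e(x)=e_{j-1}+(e_j-e_{j-1})\phi(x-j+1)$ on $[j-1,j]$. With $\omega=4\epsilon k^{1-2\theta}$ and $\Delta=\delta P^2$, set

$$b(t)=\omega\,\tilde\beta(Nt/\ell),\qquad p(t)=\frac W4+\Delta\,\tilde y(Nt/\ell),\qquad \Psi(e)=\omega\,\tilde G(e/\Delta).$$

These functions are $C^\infty$. The cross-section is strictly unimodal with $\Psi(0)=\Psi'(0)=0$, and $p$ takes values in $[W/4,3W/4]$. The choices of $g$ and $P$, together with (A.2), give

$$|b''|\le\frac{c_\phi\omega N^2}{k\ell^2}=\frac{16c_\phi\epsilon\,(gk^{1-\theta})^2}{\ell^2}\le\frac{\epsilon n^2}{4\ell^2}\le M,\qquad |p^{(r)}|\le\frac{c_\phi\delta P^3N^r}{\ell^r}\le R.$$

Call the walks *admissible* if $S^+(P),S^-(P)\le P^3$. This fails with probability at most $2\Pr[\mathsf Z^2<1/P]\le2P^{-1/2}\le0.01$. For admissible walks,

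$$|\Psi''|\le c_\phi\omega P^3/\Delta^2\le4c_\phi K\sqrt k/P\le K,$$

so $q$ is a valley for every choice of strings.

**Simulation.** Three moves answer a query $(t,s)$ with $t$ in cell $j$. Opening that cell determines $b(t)/\omega-\beta_j$. It also determines the real number $x$ with $(s-p(t))/\Delta=x-y_j$. Reading node $j$ at $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$ gives $\beta_j+G(\cdot-y_j)$ at both integers, and hence $q(t,s)$.

For each random seed, the algorithm thus defines a strategy with at most $T$ moves. If the walks are inadmissible, the strategy makes no move.

**Quiet blocks.** Call a block *quiet* if all of the following hold:

- the walks are admissible;
- at most $k/1000$ of its cells are opened;
- no exposed cluster is contained in its interior nodes;
- the returned baseline is not in its interior.

Quietness depends only on $y$ and the transcript. Fix any seed and strings. By Lemmas A.3 and A.5, with probability at least $0.97$ we have $X\le X_0$ and the number of blocks that are not quiet is at most

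$$1000\,T/k+3T/k+1\le g/50.\tag{A.5}$$

Suppose that we change the string of a quiet block without changing its revealed bits. The change of heights is constant on each cluster, and it is zero at every node outside the interior of the block. It is therefore zero on every exposed cluster, and Lemma A.4 applies.

**Deterministic algorithms.** Here $\omega=4\epsilon$. Start with all strings zero. By (A.5), there are shifts $y$, a block, and a set $O$ of positions such that, with positive probability, the block is quiet, $X\le X_0$, and the revealed positions are exactly $O$.

Set all bits of this block outside $O$ to one. By Lemma A.4, the block remains quiet with positive probability. On this event $q$ is a valley, $\min q\le-\omega/2=-2\epsilon$, and the returned value is nonnegative. The algorithm fails on this valley.

**Randomized algorithms.** Here $\omega=4\epsilon\sqrt k$. Let $\mu_0$ and $\mu_\pm$ be the uniform distributions on strings of weights $k/2$ and $k/2\pm\sqrt k$. Draw all strings independently from $\mu_0$. By (A.5) and averaging, some fixed block satisfies

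$$\pi_0:=\Pr[\text{the block is quiet and }X\le X_0]\ge0.97\cdot0.98>0.95 .$$

Let $\pi_\pm$ be the probability that this block is quiet when its string is drawn from $\mu_\pm$ instead.

Let $\alpha$ be a partial assignment with $i$ ones and $j$ zeros, where $i+j\le k/1000$. Write $\mu(\alpha)$ for the probability of agreeing with $\alpha$. Counting the extensions of $\alpha$ gives

$$\frac{\mu_+(\alpha)\mu_-(\alpha)}{\mu_0(\alpha)^2}=\prod_{l=0}^{i-1}\Big(1-\frac{k}{(k/2-l)^2}\Big)\prod_{l=0}^{j-1}\Big(1-\frac{k}{(k/2-l)^2}\Big)\ge1-\frac{16(i+j)}k\ge0.984 .$$

By the arithmetic–geometric mean inequality, $\mu_+(\alpha)+\mu_-(\alpha)\ge1.98\,\mu_0(\alpha)$.

Condition on the seed, the shifts, and the other strings. Let $\mathcal A_\alpha$ be the set of transcripts in which the block is quiet and reveals exactly $\alpha$. Let $m_\alpha$ be the maximum of $\Pr_\xi[\mathcal A_\alpha,\ X\le X_0]$ over strings $\xi$ extending $\alpha$. By Lemma A.4, every extension $\xi'$ has $\Pr_{\xi'}[\mathcal A_\alpha]\ge0.99\,m_\alpha$. Summing over $\alpha$ and removing the conditioning,

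$$\pi_++\pi_-\ \ge\ 0.99\,\mathbb E\sum_\alpha\big(\mu_+(\alpha)+\mu_-(\alpha)\big)m_\alpha\ \ge\ 1.96\,\mathbb E\sum_\alpha\mu_0(\alpha)m_\alpha\ \ge\ 1.96\,\pi_0 .$$

Since $\pi_-\le1$, we obtain $\pi_+>0.86$.

Under $\mu_+$, the minimum of $q$ is $-\omega/2-\omega/\sqrt k=-\omega/2-4\epsilon$. When the block is quiet, the returned value is at least $-\omega/2$. So with probability above $0.86$, $q$ is a valley and the algorithm fails on it. Some fixed valley therefore has failure probability above $1/3$. This proves (5) and (6). □
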